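# A Randomized Multilevel Proximal Algorithm that Beats the $1/k^2$ Rate in Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** Multilevel proximal algorithms often outperform FISTA in image restoration experiments, but their worst case guarantees are no better than those of single level methods. We prove that a hierarchy of coarse models can improve the exponent. Our algorithm is a W-cycle with first order coherent coarse models on random arithmetic progressions. For any periodic convolution, it replaces the condition number in the complexity bound by an average over the spectrum. On the standard wavelet deblurring benchmark with $N$ pixels, accuracy $\varepsilon\ge 1/N$ costs $\tilde O(N\varepsilon^{-1/4})$ operations instead of $O(N\varepsilon^{-1/2})$. This is a rate of $1/k^4$, up to logarithms, with the work on every level counted. The exponent improves for every finitely supported blur, and for almost every such blur the cost is nearly linear. Nothing is assumed about the image, the noise or the regularization parameter.

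**Keywords** Composite convex optimization · Multigrid · Image restoration · Randomized algorithms

## 1 Introduction

The usual test problem for large scale composite optimization is the restoration of a blurred image,

$$\min_x\ \tfrac12\|Ax-b\|^2+\mu\|Wx\|_1 ,$$

where $A$ is a convolution and $W$ is an orthogonal wavelet transform. After $k$ iterations the error of ISTA is $O(1/k)$ and that of FISTA is $O(1/k^2)$ [4]. These bounds ignore the structure of $A$. Splitting methods can exploit it by solving linear systems with the fast Fourier transform (FFT) [1]. Their guarantees still involve the square root of the condition number [9], which leads to the same exponent as FISTA.

Parpas, Luong, Rueckert and Rustem [18] proposed to compute search directions from coarse models, extending the multigrid framework of Nash [16] to non-smooth problems. Their algorithm, MISTA, was several times faster than FISTA in experiments, and they left the acceleration of multilevel methods open. Later algorithms attain the rate $1/k^2$ [3,13,14]. There are also block coordinate [5], preconditioned [2] and primal-dual [10] variants. To our knowledge, none of these analyses improves on the single level exponent for the problem above. Step sizes adapted to wavelet subbands [21] do not remove the ill-conditioning caused by zeros of the blur symbol inside a subband. Nearly linear time algorithms exist when the Hessian is a graph Laplacian [8], but they depend on that structure.

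We show that a multilevel method does improve the exponent. Consider an image with $N=n^d$ pixels, a fixed point spread function (PSF), a fixed wavelet transform, and any convex penalty that is separable in the wavelet coefficients. For $\varepsilon\ge n^{-2}$ we obtain the following bounds.

| PSF | Operations for accuracy $\varepsilon$ |
|---|---|
| any finitely supported PSF | $\tilde O(N\varepsilon^{-1/2+c})$ for some $c>0$ |
| separable with simple zeros, including the benchmark of [4] | $\tilde O(N\varepsilon^{-1/4})$ |
| almost every centrally symmetric PSF of a given size | $\tilde O(N\varepsilon^{-1/4})$ |
| almost every PSF of a given size | $\tilde O(N)$ |

All four follow from Theorem 3, which applies to every convolution and also to smaller $\varepsilon$. For total variation restoration with the benchmark PSF, we reduce the usual bound $\tilde O(N\varepsilon^{-1})$ to $\tilde O(N\varepsilon^{-3/4})$. We also prove that methods built from local operations with prescribed step sizes cannot beat $1/k^2$ for this PSF.

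The gain comes from the dual problem. Its Hessian $(A^\top A+\varepsilon I)^{-1}$ can have norm $1/\varepsilon$ while its diagonal is much smaller. Accelerated coordinate methods [15,17] need a number of sweeps that depends only on the diagonal. However, this Hessian is dense, so a direct implementation of $N$ independent coordinate steps costs order $N^2$. A sweep in the natural order can use the FFT, but fixed orders do not in general enjoy the guarantees of random ones [20].

Random arithmetic progressions are compatible with the FFT, but they supply only pairwise randomness. Our main technical result is that this suffices, provided the coarse model at depth $j$ is made $j+1$ times stiffer than the restricted fine model.

Several ingredients are borrowed. Coordinate wise restriction and coherence of gradient mappings come from [18]. Random affine maps are the hash functions of [6], and they are used with the FFT in sparse Fourier algorithms [12]. The recursive evaluation of a convolution whose input is still being computed follows the idea of [11]. The outer iteration is Rockafellar's proximal method of multipliers [19].

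**Outline** Section 2 describes the restoration problem and a model problem to which it reduces. Section 3 constructs the hierarchy and the algorithm, and Section 4 proves convergence. Section 5 derives the bounds for image restoration and the lower bound for local methods.

## 2 Composite Convex Optimization with a Convolution Structure

### 2.1 Notation and Problem Description

The dimension $d$ is fixed. The set of sites is $\mathcal T=\{0,\dots,n-1\}^d$, with $n\ge2$ and $N=n^d$. Norms are Euclidean unless marked, and $\|z\|_M^2=\langle z,Mz\rangle$. The restoration problem is

$$\min_{x\in\mathbb R^{\mathcal T}}\ F(x)=\tfrac12\|Ax-b\|^2+g(Wx),\qquad g(y)=\sum_{t\in\mathcal T}g_t(y_t), \tag{1}$$

where each $g_t$ is closed, proper and convex. The matrix $A$ is periodic convolution with a real PSF $\rho$. Its symbol is $a(\xi)=\sum_t\rho_te^{-i\xi\cdot t}$, scaled so that $|a|\le1$. Reflexive boundary conditions are treated in Section 5.1.

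**Assumption 1** *The matrix $W$ is orthogonal. There are generators $\varphi_1,\dots,\varphi_r$ such that row $t$ of $W$ is the periodic translate $\varphi_{\tau(t)}(\cdot-t)$ for some $\tau(t)\in\{1,\dots,r\}$.*

The identity satisfies this with $r=1$. A periodized orthogonal wavelet transform of depth $s$ satisfies it with $r=(2^d-1)s+1$. To see this, store the details of level $j$ and orientation $o\in\{0,1\}^d\setminus\{0\}$ at the sites $2^{j-1}o+2^j\mathbb Z^d$, and the scaling coefficients at $2^s\mathbb Z^d$.

We call $W$ *local* if $r$ and the number of nonzero entries of each generator are bounded independently of $n$. Wavelet transforms with fixed finite filters and fixed depth are local.

Given a starting point $x_0$ and $0<\varepsilon\le1/2$, a random point $x$ is an *$\varepsilon$-solution* if

$$\mathbb E\,F(x)\le F(z)+\varepsilon\|x_0-z\|^2\qquad\text{for all } z. \tag{2}$$

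With $z$ a minimizer, this is the guarantee that FISTA gives after $O(\varepsilon^{-1/2})$ iterations.

We count exact arithmetic operations. Drawing a random integer or evaluating a proximal map at one site is one operation. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$. Constants may depend on $d$, on a fixed PSF and on a fixed wavelet family, but never on $b$, $g$ or $x_0$.

### 2.2 The Toeplitz model problem

We develop the algorithm for the problem

$$\min_{p}\ Q(p)=\tfrac12\langle p,Mp\rangle+h(p),\qquad h(p)=\sum_{t\in\mathcal T}h_t(p_t),\quad p_t\in\mathbb R^r. \tag{3}$$

**Assumption 2** *Each $h_t$ is closed, proper and $\nu$-strongly convex. The matrix $M$ is symmetric positive semidefinite, with given $r\times r$ blocks $M_{ts}=m(t-s)$, and $\|m(0)\|\le\ell$ for some $\ell>0$.*

Minimizing $h_t$ plus a linear term and a nonnegative multiple of $\|\cdot\|^2$ counts as one operation. In the applications this is one proximal step for $g_t$, by Moreau's identity.

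Let $p_\star$ be the minimizer and put $\kappa=\ell/\nu$. The norm of $M$ can be much larger than $\ell$. We only use the bound

$$\|M\|\le N\ell , \tag{4}$$

which follows from $\|z\|_M\le\sqrt\ell\sum_t\|z_t\|$.

## 3 Randomized Multilevel Proximal Algorithm

We first define the grids, then the models on them, and then the cycle.

### 3.1 Information transfer between levels

Fix a prime $P$ with $(2n)^d\le P\le2(2n)^d$, and let $J=\max\{6,\lceil\log_2P\rceil\}$. Then $2^J=O(N)$. The additive map

$$\iota(t)=\sum_{i=1}^d t_i(2n)^{i-1}$$

is injective on $\{-n+1,\dots,n-1\}^d$. Its values on this set differ by less than $(2n)^d$, so it is also injective modulo $P$.

Draw $u\in\{1,\dots,P-1\}$ and $u'\in\{0,\dots,P-1\}$ uniformly and independently. Label the sites by

$$\lambda(t)=(u\,\iota(t)+u')\bmod P\ \in\{0,\dots,P-1\}.$$

For $0\le j\le J$, the family $\mathcal G_j$ consists of the $2^j$ *grids*

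$$\{t\in\mathcal T:\lambda(t)\equiv c \pmod{2^j}\},\qquad 0\le c<2^j .$$

Empty grids are kept in the family. The only grid of level $0$ is $\mathcal T$, and a grid of level $J$ has at most one site.

For $j<J$, the grid $S\in\mathcal G_j$ with residue $c$ splits into two children $S'$ and $S''$, with residues $c$ and $c+2^j$ modulo $2^{j+1}$. Restriction to a grid is the selection of coordinates $z\mapsto z|_S$, and prolongation is extension by zero. Thus we use the even–odd restriction of [18, Section 3.2.2], after a random relabelling.

**Lemma 1**

*(a) For each $j$ there is a number $\pi_j\le2^{-j}$ such that any two distinct sites share a grid of level $j$ with probability exactly $\pi_j$.*

*(b) After $O(r^2N)$ preprocessing operations, a product with $M_{S''S'}$, for $S\in\mathcal G_j$, costs $O(r^2J2^{J-j})$.*

*Proof* (a) For $t\ne s$, the pair $(\lambda(t),\lambda(s))$ is uniform among ordered pairs of distinct labels. So the probability does not depend on $t$ and $s$. Given $\lambda(t)$, at most $\lceil P/2^j\rceil-1\le(P-1)/2^j$ of the other $P-1$ labels have the same residue.

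(b) Tabulate a function $\tilde m$ on $\mathbb Z/P\mathbb Z$ by setting $\tilde m(u\,\iota(\delta))=m(\delta)$ for $\delta\in\{-n+1,\dots,n-1\}^d$, and $\tilde m=0$ elsewhere. Then $M_{ts}=\tilde m(\lambda(t)-\lambda(s))$. Hence $M_{S''S'}$ is a submatrix of the block Toeplitz matrix

$$\big[\tilde m\big(2^j+2^{j+1}(i-i')\big)\big]_{0\le i,i'<2^{J-j-1}} ,$$

which can be applied with $O(r^2)$ FFTs of length $2^{J-j}$. □

### 3.2 Coarse model construction

Let $p$ be the point at which the cycle starts. The model on $S\in\mathcal G_j$ is

$$Q_S(z)=\frac{j+1}{2}\,\big\|z-p|_S\big\|_{M_{SS}}^2+\langle v_S,z\rangle+\sum_{t\in S}h_t(z_t). \tag{5}$$

At level $0$ we take $v_{\mathcal T}=Mp$, so $Q_{\mathcal T}$ equals $Q$ up to a constant. The child $S'$ is treated first and returns new values $p^+|_{S'}$. The linear terms of the two children are

$$v_{S'}=v_S|_{S'},\qquad v_{S''}=v_S|_{S''}+(j+1)M_{S''S'}\,(p^+-p)|_{S'} . \tag{6}$$

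The next lemma verifies the first order coherence condition of [18]. Recall that the gradient mapping of $\phi+h$ with step $\sigma>0$ is $z\mapsto z-\operatorname{prox}_{\sigma h}(z-\sigma\nabla\phi(z))$.

**Lemma 2** *When a child is entered, its gradient mapping at its starting point is the restriction of the parent's gradient mapping at the parent's current point, for any common step $\sigma$.*

*Proof* The smooth part of (5) has gradient $v_S+(j+1)M_{SS}(z-p|_S)$. The parent's current point is $p|_S$ when $S'$ is entered, and $(p^+|_{S'},p|_{S''})$ when $S''$ is entered. Restricting the gradient at these points gives (6). Since $h$ is separable, its proximal map commutes with restriction. □

Coherence would hold with any positive weights in (5). The weights $j+1$ are chosen for two further properties. Their increments are positive, which makes the cycle dissipate energy on every level (Lemma 4). They also satisfy $\sum_{j\ge0}(j+1)2^{-j-2}=1$, which cancels the leading part of the consistency error (Lemma 5).

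### 3.3 Algorithm Description

**Algorithm 1: one W-cycle for (3), from $p$ to $p^+$**

Draw fresh labels and call $\mathrm{Cycle}(0,\mathcal T,Mp)$. The procedure $\mathrm{Cycle}(j,S,v_S)$ is as follows.

1. If $j=J$, set $p_t^+=\arg\min_z\{h_t(z)+\langle v_S,z\rangle\}$ for the site $t\in S$, if there is one, and return.
2. Call $\mathrm{Cycle}(j+1,S',v_S|_{S'})$.
3. Compute $v_{S''}$ from (6) and call $\mathrm{Cycle}(j+1,S'',v_{S''})$.

The product $Mp$ is computed by FFT. By Lemma 1(b), each level costs $O(r^2J2^J)$. One cycle therefore costs $O(r^2N\log^2N)$.

We will show that the cycle contracts when $\kappa\le1/(4J^3)$. An outer iteration reduces every instance of (3) to this case. Put

$$\theta=\min\{1,(4J^3\kappa)^{-1/2}\},\qquad n_c=\big\lceil\log_{3/2}\big(16(N+1)/\theta^2\big)\big\rceil .$$

**Algorithm 2: the multilevel proximal algorithm**

Set $q_0=p_0$. For $k=0,1,\dots$:

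1. Starting from $p_k$, apply $n_c$ cycles to
$$Q_k(z)=\frac{\theta^2}{2}\|z\|_M^2+\Big[\theta h(z)+\theta(1-\theta)\langle Mq_k,z\rangle+\frac{(1-\theta)\nu}{2}\|z-p_k\|^2\Big],$$
and call the result $p_{k+1}$.
2. Set $q_{k+1}=\theta p_{k+1}+(1-\theta)q_k$.

The bracket is separable and $\nu$-strongly convex. Thus $Q_k$ has the form (3) with matrix $\theta^2M$, and its parameter is $\theta^2\kappa\le1/(4J^3)$.

## 4 Global convergence rate analysis

The central result of this section, Theorem 2, states that one cycle satisfies

$$\mathbb E\big(\nu\|p^+-p_\star\|^2+\|p^+-p_\star\|_M^2\big)\le\tfrac23\big(\nu\|p-p_\star\|^2+\|p-p_\star\|_M^2\big) \tag{7}$$

whenever $\kappa\le1/(4J^3)$. We first deduce the global rate from it. Dividing $Q$ by $\nu$ changes no iterate, so all proofs in this section take $\nu=1$ and $\ell=\kappa$.

**Theorem 1** *Under Assumption 2, Algorithm 2 satisfies*

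$$\mathbb E\|p_k-p_\star\|^2\le(1+N\kappa)\,e^{-\theta k}\,\|p_0-p_\star\|^2 .$$

*Consequently, it reduces the mean squared error by a factor $\delta\in(0,1)$ in*

$$O\Big(r^2N\,(1+\sqrt\kappa)\,\log^{11/2}\frac{2N(1+\kappa)}{\delta}\Big)$$

*operations.*

*Proof* On pairs of vectors, use the seminorm $|(y,z)|^2=\|y\|^2+\|z\|_M^2$. Condition on the first $k$ outer steps, and write $w_k=(y,z)=(p_k-p_\star,\,q_k-p_\star)$.

Let $\bar p$ minimize $Q_k$ and let $\bar q=\theta\bar p+(1-\theta)q_k$. Write $\bar w=(\bar y,\bar z)=(\bar p-p_\star,\,\bar q-p_\star)$. The optimality conditions are

$$0\in\theta\big(M\bar q+\partial h(\bar p)\big)+(1-\theta)(\bar p-p_k),\qquad 0\in Mp_\star+\partial h(p_\star).$$

Strong monotonicity of $\partial h$ gives

$$\|\bar y\|^2+\theta\langle\bar y,M\bar z\rangle\le(1-\theta)\langle y,\bar y\rangle .$$

Substituting $\theta\bar y=\bar z-(1-\theta)z$ in the second term, we get

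$$|\bar w|^2\le(1-\theta)\big(\langle y,\bar y\rangle+\langle z,M\bar z\rangle\big).$$

Hence $|\bar w|\le(1-\theta)|w_k|$, and in particular $\|p_k-\bar p\|\le2|w_k|$.

Next,

$$|w_{k+1}-\bar w|^2=\|p_{k+1}-\bar p\|^2+\|p_{k+1}-\bar p\|^2_{\theta^2M},$$

which is the quantity contracted by (7) for $Q_k$. By (4), $\|\theta^2M\|\le N$. Therefore

$$\mathbb E|w_{k+1}-\bar w|^2\le(2/3)^{n_c}\,4(N+1)|w_k|^2\le\tfrac14\theta^2|w_k|^2 .$$

Minkowski's inequality now gives $\mathbb E|w_{k+1}|^2\le(1-\theta/2)^2|w_k|^2\le e^{-\theta}|w_k|^2$. Since $|w_0|^2\le(1+N\kappa)\|p_0-p_\star\|^2$, the first claim follows.

For the second claim, multiply $\lceil\theta^{-1}\log((1+N\kappa)/\delta)\rceil$ outer steps by $n_c$ and by the cost of a cycle. □

It remains to prove (7). Regard each $M_{S''S'}$ as a matrix on $\mathcal T$ by padding it with zeros, and define

$$T=\sum_{j=0}^{J-1}(j+1)\sum_{S\in\mathcal G_j}M_{S''S'} .$$

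Unrolling (6) shows that

$$0\in\partial h(p^+)+Mp+T(p^+-p).$$

Put $e=p-p_\star$ and $e^+=p^+-p_\star$. By strong monotonicity,

$$\|e^+\|^2+\langle e^+,Te^+\rangle\le\langle e^+,(T-M)e\rangle . \tag{8}$$

The vector $e^+$ depends on the random grids in a complicated way. We therefore estimate every term involving $e^+$ deterministically, and take expectations only of quantities involving the fixed vector $e$.

For $S\in\mathcal G_j$, let $1_S$ be its indicator and set

$$X=M^{1/2}e,\qquad Y=M^{1/2}e^+,\qquad Y_S=M^{1/2}(1_Se^+),\qquad Z_S=M^{1/2}(1_Se)-2^{-j}X .$$

Define

$$\mathcal E_j=\sum_{S\in\mathcal G_j}\|Y_S\|^2,\qquad \mathcal D_j=\sum_{S\in\mathcal G_j}\|Y_{S''}-Y_{S'}\|^2,\qquad \mathcal N_j=\sum_{S\in\mathcal G_j}\|Z_S\|^2,$$

and let $\mathcal D=\sum_{j=0}^{J-1}\mathcal D_j$ and $\mathcal N=\sum_{j=1}^Jj^2\mathcal N_j$. Note that $\mathcal E_0=\|Y\|^2=\|e^+\|_M^2$ and $\|X\|^2=\|e\|_M^2$.

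The first lemma is the only place where randomness is used.

**Lemma 3** *We have $\mathbb E\,\mathcal N\le J^3\kappa\|e\|^2$.*

*Proof* The $2^j$ vectors $M^{1/2}(1_Se)$, $S\in\mathcal G_j$, sum to $X$. Hence

$$\mathcal N_j=\sum_{S\in\mathcal G_j}\|1_Se\|_M^2-2^{-j}\|e\|_M^2 .$$

By Lemma 1(a),

$$\mathbb E\,\mathcal N_j=(\pi_j-2^{-j})\|e\|_M^2+(1-\pi_j)\sum_t\langle e_t,m(0)e_t\rangle\le\kappa\|e\|^2 .$$

Multiply by $j^2$ and sum over $j$. □

The next lemma evaluates the left side of (8).

**Lemma 4** *For every choice of the labels,*

$$\sum_{j=1}^J\mathcal E_j=\mathcal E_0+\mathcal D-\mathcal E_J,\qquad \langle e^+,Te^+\rangle=\mathcal E_0+\tfrac12\mathcal D-\tfrac{J+2}{2}\,\mathcal E_J .$$

*Proof* Since $Y_S=Y_{S'}+Y_{S''}$, the parallelogram law gives $2\mathcal E_{j+1}=\mathcal E_j+\mathcal D_j$. Summing over $j<J$ proves the first identity.

We also have $2\sum_{S\in\mathcal G_j}\langle Y_{S''},Y_{S'}\rangle=\mathcal E_j-\mathcal E_{j+1}$. Therefore

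$$2\langle e^+,Te^+\rangle=\sum_{j=0}^{J-1}(j+1)(\mathcal E_j-\mathcal E_{j+1})=\sum_{j=0}^J\mathcal E_j-(J+1)\mathcal E_J .$$

Substituting the first identity gives the second. □

The same quantities control the right side of (8).

**Lemma 5** *For every choice of the labels,*

$$\langle e^+,(T-M)e\rangle\le\tfrac5{32}\mathcal E_0+\tfrac12\mathcal D+\tfrac{17}{32}\|X\|^2+2\mathcal N .$$

*Proof* Let $U_j=\sum_{S\in\mathcal G_j}(Y_{S''}-Y_{S'})$. Then

$$\sum_{S\in\mathcal G_j}Y_{S''}=\tfrac12(Y+U_j),\qquad \|U_j\|^2\le2^j\mathcal D_j .$$

Moreover,

$$\sum_{j=0}^{J-1}(j+1)2^{-j-2}=1-\gamma,\qquad \gamma=(J+2)2^{-J-1}\le\tfrac1{16},$$

because $J\ge6$. For $S\in\mathcal G_j$ we have $M^{1/2}(1_{S'}e)=2^{-j-1}X+Z_{S'}$. It follows that

$$\langle e^+,(T-M)e\rangle=-\gamma\langle Y,X\rangle+\sum_{j<J}\frac{j+1}{2^{j+2}}\langle U_j,X\rangle+\sum_{j<J}(j+1)\sum_{S\in\mathcal G_j}\langle Y_{S''},Z_{S'}\rangle .$$

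The first term is at most $(\mathcal E_0+\|X\|^2)/32$.

Since $\sum_{j\ge0}(j+1)^22^{-j}=12$, the Cauchy–Schwarz inequality bounds the second term by

$$\big(\tfrac34\mathcal D\big)^{1/2}\|X\|\le\tfrac38\mathcal D+\tfrac12\|X\|^2 .$$

By Cauchy–Schwarz and Lemma 4, the third term is at most

$$\sum_{j=1}^Jj\,(\mathcal E_j\mathcal N_j)^{1/2}\le\big((\mathcal E_0+\mathcal D)\,\mathcal N\big)^{1/2}\le\tfrac18(\mathcal E_0+\mathcal D)+2\mathcal N .$$

Adding the three bounds proves the lemma. □

**Theorem 2 (Contraction of the W-cycle)** *If Assumption 2 holds and $\kappa\le1/(4J^3)$, then Algorithm 1 satisfies (7) from every starting point.*

*Proof* Insert Lemmas 4 and 5 into (8). The terms in $\mathcal D$ cancel, leaving

$$\|e^+\|^2-\tfrac{J+2}{2}\mathcal E_J+\tfrac{27}{32}\|e^+\|_M^2\le\tfrac{17}{32}\|e\|_M^2+2\mathcal N .$$

A grid of level $J$ has at most one site, so $\mathcal E_J\le\kappa\|e^+\|^2$. Also $(J+2)\kappa/2\le5/32$, and Lemma 3 gives $2\,\mathbb E\,\mathcal N\le\|e\|^2/2$. Therefore

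$$\mathbb E\big(\|e^+\|^2+\|e^+\|_M^2\big)\le\tfrac{17}{27}\big(\|e\|^2+\|e\|_M^2\big),$$

and $17/27<2/3$. □

## 5 Application to image restoration

### 5.1 Reduction of the fine model

Put $H=A^\top A+\varepsilon I$, so that $\varepsilon I\preceq H\preceq2I$. Define

$$\bar\kappa_\varepsilon=\frac1N\sum_{\xi\in(2\pi/n)\mathcal T}\frac1{|a(\xi)|^2+\varepsilon}.$$

This is the average eigenvalue of $H^{-1}$. The usual complexity bounds involve its largest eigenvalue instead.

**Theorem 3** *Let $A$ be any periodic convolution with $\|A\|\le1$, and let $W$ satisfy Assumption 1. An $\varepsilon$-solution of (1) can be computed in $\tilde O\big(r^2N(1+\sqrt{\kappa_\varepsilon})\big)$ operations, where*

$$\kappa_\varepsilon=\min\Big\{\sum_{i=1}^r\langle\varphi_i,H^{-1}\varphi_i\rangle,\ \ \frac1\varepsilon\sum_{i=1}^r\|A\varphi_i\|^2\Big\}.$$

*If $W$ is local, the cost is*

$$\tilde O\Big(N+N\min\big\{\sqrt{\bar\kappa_\varepsilon},\ \|\rho\|/\sqrt\varepsilon\big\}\Big). \tag{9}$$

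*Proof* Write

$$F_\varepsilon(x)=F(x)+\tfrac\varepsilon2\|x-x_0\|^2=f(x)+g(Wx).$$

Here $\nabla f(x)=Hx-c$, with $c=A^\top b+\varepsilon x_0$. Let $x_\varepsilon$ minimize $F_\varepsilon$. We give two ways to compute $\tilde x$ with

$$\mathbb E\|\tilde x-x_\varepsilon\|^2\le\tfrac\varepsilon4\|x_0-x_\varepsilon\|^2 . \tag{10}$$

*Toeplitz structure.* Let $B\succeq0$ be a periodic convolution, and define $(\Phi x)_{t,i}=\langle x,\varphi_i(\cdot-t)\rangle$. The blocks of $\Phi B\Phi^\top$ depend only on $t-s$ and can be tabulated with $O(r^2)$ FFTs. Its diagonal block has norm at most its trace, $\sum_i\langle\varphi_i,B\varphi_i\rangle$.

The matrix $WBW^\top$ is a principal submatrix of $\Phi B\Phi^\top$. A problem with quadratic part $WBW^\top$ therefore fits (3) if $h_t$ forces all components other than $\tau(t)$ to vanish.

*Dual reduction.* The vector $p_\star=W(c-Hx_\varepsilon)$ belongs to $\partial g(Wx_\varepsilon)$. Equivalently, $Wx_\varepsilon\in\partial g^*(p_\star)$. So $p_\star$ solves (3) with

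$$M=W\big(H^{-1}-\tfrac12I\big)W^\top,\qquad h(p)=g^*(p)+\tfrac14\|p\|^2-\langle WH^{-1}c,p\rangle,\qquad \nu=\tfrac12 .$$

Start from $p_0=W(c-Hx_0)$, for which $\|p_0-p_\star\|\le2\|x_0-x_\varepsilon\|$. Apply Theorem 1 with $\delta=\varepsilon^3/16$ to obtain $p$, and set $\tilde x=H^{-1}(c-W^\top p)$. Then $\|\tilde x-x_\varepsilon\|\le\|p-p_\star\|/\varepsilon$, which gives (10).

*Primal reduction.* The vector $Wx_\varepsilon$ solves (3) with

$$M=WA^\top AW^\top,\qquad h(p)=g(p)+\tfrac\varepsilon2\|p\|^2-\langle Wc,p\rangle,\qquad \nu=\varepsilon .$$

Taking $p_0=Wx_0$, $\delta=\varepsilon/4$ and $\tilde x=W^\top p$ gives (10). The cheaper of the two reductions has the stated cost.

*Function values.* Finish with one ISTA step,

$$x=\arg\min_y\ \big\{f(\tilde x)+\langle\nabla f(\tilde x),y-\tilde x\rangle+\|y-\tilde x\|^2+g(Wy)\big\}.$$

The expression in braces lies between $F_\varepsilon(y)$ and $F_\varepsilon(y)+\|y-\tilde x\|^2$. Hence $F_\varepsilon(x)\le F_\varepsilon(x_\varepsilon)+\|\tilde x-x_\varepsilon\|^2$. Strong convexity and (10) give, for every $z$,

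$$\mathbb E\,F(x)\le F(z)+\tfrac\varepsilon2\|z-x_0\|^2-\tfrac\varepsilon2\|z-x_\varepsilon\|^2+\tfrac\varepsilon4\|x_0-x_\varepsilon\|^2\le F(z)+\varepsilon\|z-x_0\|^2 .$$

Finally, Parseval's identity gives $\langle\varphi_i,B\varphi_i\rangle\le\|\varphi_i\|_1^2\operatorname{tr}(B)/N$. For local $W$, taking $B=H^{-1}$ and $B=A^\top A$ proves (9). □

**Reflexive boundary conditions.** Suppose $\rho$ is even in each coordinate, and $W$ is the identity or a wavelet transform with fixed finite filters and depth. Let $E$ be even extension to the periodic grid of side $2n$, and let $\tilde A$ be periodic convolution there. The reflexive blur $A$ satisfies $\tilde AE=EA$.

Define $\tilde F$ from $\tilde A$ and the data $Eb$, with a reflected copy of the penalty on each of the $2^d$ subcubes. Then $\tilde F$ is convex and invariant under the reflections, and $\tilde F(Ex)=2^dF(x)$. Compute an $\varepsilon$-solution for $\tilde F$ from $Ex_0$, average it over the reflections, and restrict it to $\mathcal T$. The result is an $\varepsilon$-solution for $F$.

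The extended basis is still local. Relative to its site, the shape of a basis vector depends only on its type, its subcube, and those coordinates of its site that lie within a fixed distance of the boundary. So (9) holds, with $\bar\kappa_\varepsilon$ computed on the grid of side $2n$.

### 5.2 Rates for specific blurs

Let $V(s)$ be the normalized measure of $\{\xi\in[-\pi,\pi]^d:|a(\xi)|\le s\}$.

**Corollary 1** *Fix a nonzero finitely supported PSF and a local $W$. Suppose that $V(s)\le Cs^\alpha\log^{\beta}(2+1/s)$ for some $\alpha\in(0,2]$ and $\beta\ge0$. Then an $\varepsilon$-solution costs*

$$\tilde O\big(N\,\varepsilon^{-1/2}\max\{\varepsilon,n^{-2}\}^{\alpha/4}\big).$$

*The hypothesis holds:*

*(a) with some $\alpha>0$, for every such PSF;*

*(b) with $\alpha=1$, if $a(\xi)=\prod_ia_i(\xi_i)$ and the real zeros of each $a_i$ are simple;*

*(c) with $\alpha=1$, for almost every centrally symmetric PSF on a given cube $\{-w,\dots,w\}^d$;*

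*(d) with $\alpha=2$, for almost every PSF on that cube.*

*Proof* Put $\eta=\max\{\varepsilon,n^{-2}\}$. Let $\xi$ be a grid frequency and let $\xi'$ lie in the grid cell centred at $\xi$. Since $a$ is Lipschitz,

$$|a(\xi')|^2+\eta\le C\big(|a(\xi)|^2+\eta\big)\le C\,\frac\eta\varepsilon\big(|a(\xi)|^2+\varepsilon\big).$$

Average over the cells, and split the resulting integral according to the dyadic size of $|a|$:

$$\bar\kappa_\varepsilon\le\frac{C\eta}\varepsilon\int\frac{d\xi}{|a(\xi)|^2+\eta}\le\frac C\varepsilon\sum_{j\ge0:\ 2^j\sqrt\eta\le2}4^{-j}\,V(2^j\sqrt\eta)=\tilde O\big(\eta^{\alpha/2}/\varepsilon\big).$$

The cost now follows from (9).

(a) A PSF with one nonzero entry has no zeros. Otherwise, choose $\omega\in\mathbb Z^d$ so that $t\mapsto\omega\cdot t$ is injective on the support of $\rho$. Up to a factor of modulus one, $a(\xi+y\omega)$ is a polynomial in $e^{iy}$. Its degree $D\ge1$ and the modulus of its leading coefficient do not depend on $\xi$. It can have modulus at most $s$ only within distance $Cs^{1/D}$ of a root. Averaging over $y$ and $\xi$ gives $V(s)\le Cs^{1/D}$.

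(b) Simple zeros give $\Pr(|a_i|\le s)\le Cs$ for uniform $\xi_i$. Comparison with a product of $d$ independent uniform variables gives $V(s)\le Cs\log^{d-1}(2+1/s)$.

(c) The symbol is real, and changing $\rho_0$ adds a constant to it. By Sard's theorem, $0$ is a regular value for almost every PSF. The implicit function theorem and compactness give $V(s)\le Cs$.

(d) We may assume $w\ge1$. Almost every symbol is nonzero on $\{0,\pi\}^d$. At any other point of the torus, the real linear map $\rho\mapsto a(\xi)$ is onto $\mathbb C$. By parametric transversality, $0$ is a regular value of $a$, viewed as a map into $\mathbb R^2$, for almost every $\rho$. Hence $V(s)\le Cs^2$. □

**The benchmark.** The test problem of [4], which has the form used in [18], takes a $9\times9$ Gaussian PSF with standard deviation $4$, three Haar levels and reflexive boundary conditions. Its symbol is proportional to $a_1(\xi_1)a_1(\xi_2)$, where

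$$a_1(y)=1+2\sum_{j=1}^4e^{-j^2/32}\cos jy .$$

At $y=0,\ \pi/3,\ \pi/2,\ 3\pi/4,\ \pi$, its values to two decimals are

$$7.43,\quad -1.03,\quad 0.45,\quad -0.52,\quad 0.53 .$$

This even trigonometric polynomial of degree four therefore has eight distinct zeros per period, so all of them are simple. By Corollary 1(b), for all data and all $\mu\ge0$, the cost is

$$\tilde O\big(N\varepsilon^{-1/4}+N^{3/4}\varepsilon^{-1/2}\big).$$

The first term dominates when $\varepsilon\ge1/N$. At $\varepsilon=1/N$ the cost is $\tilde O(N^{5/4})$, against $O(N^{3/2})$ for FISTA.

**Refinement of a fixed physical blur.** Suppose instead that $\rho_t$ is the integral over pixel $t$ of a fixed square integrable probability density on the unit torus. Then $\|\rho\|^2=O(1/N)$. For local $W$, (9) gives the cost $\tilde O(N+\sqrt{N/\varepsilon})$. This is nearly linear for $\varepsilon\ge1/N$, with no condition on the zeros or decay of the symbol.

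Non-orthogonal penalties can also be treated.

**Corollary 2** *Let $0<\mu\le1$, and replace $g(Wx)$ in (1) by the total variation $\mu\sum_t\|(\Phi x)_t\|$, where $\Phi$ is the periodic discrete gradient. A point $x$ with*

$$\mathbb E\,F(x)\le F(z)+\varepsilon\big(\|x_0-z\|^2+N\big)\qquad\text{for all }z$$

*can be computed in $\tilde O\big(N+N\mu\sqrt{\bar\kappa_\varepsilon/\varepsilon}\big)$ operations.*

*Proof* Replace each term $\mu\|\cdot\|$ by its Moreau envelope with parameter $\nu=\varepsilon/\mu^2$. This turns $F_\varepsilon$ into a smooth function $\hat F$ with

$$F_\varepsilon-\varepsilon N/2\le\hat F\le F_\varepsilon .$$

Its minimizer is $\hat x=H^{-1}(c-\Phi^\top p_\star)$. Here $p_\star$ solves (3) with $M=\Phi H^{-1}\Phi^\top$ and

$$h_t(p_t)=\tfrac\nu2\|p_t\|^2-\langle(\Phi H^{-1}c)_t,p_t\rangle\quad\text{on }\{\|p_t\|\le\mu\},$$

with $h_t=+\infty$ elsewhere. We may take $\ell=4d\,\bar\kappa_\varepsilon$.

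Start Theorem 1 from $p_0=0$ and return $x=H^{-1}(c-\Phi^\top p)$. Then $\mathbb E\|x-\hat x\|^2\le4d\,\delta N/\varepsilon^2$. The gradient of $\hat F$ is $(2+4d/\varepsilon)$-Lipschitz. Taking $\delta$ to be a small constant multiple of $\varepsilon^4$ therefore gives $\mathbb E\,\hat F(x)\le\hat F(\hat x)+\varepsilon N/2$, and the claim follows. □

For the benchmark PSF and $\varepsilon\ge1/N$, this cost is $\tilde O(N+N\mu\varepsilon^{-3/4})$. The primal-dual method of [7] is guaranteed to reach this accuracy after $O(1+\mu/\varepsilon)$ full iterations.

### 5.3 Performance comparison

We finally show that a sharper analysis of the classical methods could not give the same bounds. Say that a measurable map $b\mapsto x(b)$ has *range* $R$ if each $x_t$ depends only on the data within periodic $\ell_\infty$ distance $R$ of $t$.

**Proposition 1** *Let $\rho$ be supported in $\{-w,\dots,w\}^d$, and suppose that $a(\xi_0)=0$ and $\nabla a(\xi_0)\ne0$ for some $\xi_0$. Take $g=\mu\|\cdot\|_1$ with $\mu>0$, and $x_0=0$. Put $D=R+2w$ and assume $n\ge2\pi dD$. If a map of range $R$ satisfies (2) for every $b$, then*

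$$\varepsilon\ge\frac{\|\nabla a(\xi_0)\|_\infty^2}{8D^2}.$$

*Proof* Let $\sigma$ be the symbol of a real filter of radius $R$, and put $f_\sigma=a(1-a\sigma)$. This trigonometric polynomial has degree at most $D$ in each variable, and $\nabla f_\sigma(\xi_0)=\nabla a(\xi_0)$.

Bernstein's inequality states that $\|\partial_if_\sigma\|_\infty\le D\|f_\sigma\|_\infty$. It gives $\|f_\sigma\|_\infty\ge\|\nabla a(\xi_0)\|_\infty/D$. Since $n\ge2\pi dD$, it also shows that $|f_\sigma|\ge\|f_\sigma\|_\infty/2$ at some grid frequency.

By the minimax theorem, there is a probability vector $(\omega_\xi)$ on the grid frequencies such that

$$\sum_\xi\omega_\xi|f_\sigma(\xi)|^2\ge\Gamma:=\frac{\|\nabla a(\xi_0)\|_\infty^2}{4D^2}\qquad\text{for all such }\sigma .$$

We may take $\omega$ even. Let $z$ be the centred stationary Gaussian field with spectral measure $L^2\omega$, where $L>0$, and let $b=Az$. Applying (2) with this $z$ gives

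$$\tfrac12\|Ax(b)-b\|^2+\mu\|Wx(b)\|_1\le\mu\|Wz\|_1+\varepsilon\|z\|^2 . \tag{11}$$

In particular, $x(b)$ is square integrable.

Project each $x_t(b)$ orthogonally, in mean square, onto the linear span of the entries of $b$. A variable in that span which is orthogonal to the data near $t$ is independent of those data. So the projection is a linear combination of the data within distance $R$ of $t$.

This projection does not increase $\mathbb E\|Ax-b\|^2$. By convexity and stationarity, neither does averaging the resulting linear map over translations. The averaged map is a filter of radius $R$, so

$$\mathbb E\|Ax(b)-b\|^2\ge NL^2\Gamma .$$

Taking expectations in (11) yields $NL^2\Gamma/2\le\mu NL+\varepsilon NL^2$. Letting $L\to\infty$ proves the claim. □

With fixed wavelet filters and depth, $k$ steps of ISTA or FISTA with prescribed step sizes have range $O(k)$. The same holds for a geometric multilevel scheme with local operators, a fixed number of levels and a prescribed schedule. For the periodic version of the benchmark, these methods therefore need order $\varepsilon^{-1/2}$ steps to guarantee (2) whenever $\varepsilon\ge Cn^{-2}$. The proposition does not cover global line searches or FFT solves.

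## 6 Conclusions

Coherent coarse models on random arithmetic progressions achieve the sweep count of accelerated coordinate descent, up to logarithms, at nearly linear cost per sweep. For image restoration this replaces an extreme eigenvalue by a spectral average. It improves the exponent of FISTA for every finitely supported blur, and gives the rate $1/k^4$ on the standard benchmark down to accuracy $1/N$. The acceleration question raised in [18] thus has an answer beyond the single level rate.

These results concern asymptotic complexity in exact arithmetic. We have not run numerical experiments, and the logarithmic factors are too large to predict a gain at common image sizes. Reducing those factors, deciding whether the exponent $1/4$ is optimal, and treating spatially varying blur remain open.
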